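# Horn's inequalities decide the passive inverse damped gyroscopic eigenvalue problem up to a rank-two stiffness correction

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask which spectra a real pencil $\lambda^2M+\lambda(C+G)+K$ can have when the positive definite matrices $M,K$ are given, $C$ is any positive semi-definite matrix and $G$ is any skew-symmetric matrix. We prove that the zeros of the even part of the characteristic polynomial and the natural frequencies of $(M,K)$ must satisfy a multiplicative form of Horn's inequalities. Conversely, every self-conjugate list of nonzero eigenvalues in the closed left half-plane that satisfies these inequalities is attained exactly, with a single damper, after a correction of $K$ of rank at most two. The correction changes the counting function of the natural frequencies by at most one, and it cannot be omitted in general. We also obtain necessary and sufficient conditions in three cases: undamped systems, asymptotically stable systems in which only an undamped substructure is prescribed, and limiting eigenvalue distributions with compact support in the open left half-plane.

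**Keywords** Inverse damped gyroscopic eigenvalue problem · Passive damping · Horn's inequalities · Model updating · Determinantal representation

**Mathematics Subject Classification** 15A18 · 15A22 · 15A29 · 15A42 · 65F18

## 1 Introduction

We first fix the notation.

- $\mathscr S^n$, $\mathscr S^n_+$, $\mathscr S^n_{++}$ and $\mathscr K^n$ are the sets of real $n\times n$ matrices that are symmetric, positive semi-definite, positive definite and skew-symmetric, respectively.
- $\mathscr H^n$ is the space of $n\times n$ Hermitian matrices. For $H\in\mathscr H^n$, the vector $\operatorname{eig}(H)$ lists the eigenvalues in nonincreasing order, and $\operatorname{Re}H:=(H+\bar H)/2$ is the entrywise real part. Logarithms of vectors are taken entrywise.
- For $M,K\in\mathscr S^n_{++}$, the *natural frequencies* $\omega_1\ge\dots\ge\omega_n>0$ are the square roots of the eigenvalues of $M^{-1}K$.
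- A real monic polynomial $p$ of degree $2n$ is *admissible* if its zeros are nonzero and have nonpositive real parts. It is *stable* if its zeros have negative real parts. Its even and odd parts are $p_e$ and $p_o$.

Small vibrations of a rotating structure obey $M\ddot x+(C+G)\dot x+Kx=0$, where $M,C,G,K$ are the mass, damping, gyroscopic and stiffness matrices [1]. The associated pencil is

$$Q(\lambda):=\lambda^2M+\lambda(C+G)+K. \tag{1.1}$$

We call $Q$ *passive* if $M,K\in\mathscr S^n_{++}$, $C\in\mathscr S^n_+$ and $G\in\mathscr K^n$. The energy of a passive system never increases, and its *characteristic polynomial* $\det Q(\lambda)/\det M$ is admissible.

Much of the work on inverse problems for (1.1) prescribes eigenvalues together with eigenvectors, which makes the equations linear in the unknown matrices. Chu, Kuo and Lin [2] and Bai, Chu and Sun [3] treated symmetric pencils in this way. Damped gyroscopic pencils were studied by Qian and Cheng [4] and by Yuan [5]. The latter fixed $M,K$ and found when prescribed eigenpairs can be matched by $C\in\mathscr S^n_+$ and $G\in\mathscr K^n$. Xiao, Gu and Zhang [6] and Lu and Zhang [7] designed algorithms for the *inverse damped gyroscopic eigenvalue problem* (IDGEP), in which one seeks the model that matches the given eigenpairs and is nearest to a given estimate.

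Mode shapes are measured much less reliably than eigenvalues [8], and in design problems they are often not specified at all. Moreover, the constraints in [7] do not ensure that the updated model is stable. We therefore prescribe the whole spectrum, leave the eigenvectors free and require passivity. Given $M,K\in\mathscr S^n_{++}$ and an admissible $p$, the *spectral IDGEP* is

$$(\mathscr P)\qquad\text{find } C\in\mathscr S^n_+,\ G\in\mathscr K^n\quad\text{such that}\quad \det Q(\lambda)=\det(M)\,p(\lambda).$$

*Remark 1.1* The model of [7] also permits an indefinite $C$ and a circulatory matrix. Both can supply energy, and both are excluded here. A congruence reduces $(\mathscr P)$ to the case $M=I_n$ with $K$ diagonal, so solvability depends on $(M,K)$ only through $\omega$. We take $M=I_n$ in the proofs whenever $M$ is prescribed.

Veselić [9] solved the inverse problem for rank-one damping when the natural frequencies are free. For given frequencies, Freitas and Lancaster [10] studied the optimal spectral abscissa. Recently, Arnold, Gendelman and Zharnitsky [11] determined, for $n=2$ and $G=0$, when the spectrum of critical damping is attained by a positive definite $C$. Horn's inequalities have been used to derive necessary conditions for pairs of hyperbolic matrix polynomials [12], and they have been linked to determinantal plane curves [13]. We know of no earlier description of the spectra attainable in $(\mathscr P)$ for general $n$.

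Our description uses the even part of $p$. It factors as $p_e(\lambda)=\prod_{j=1}^n(\lambda^2+\nu_j^2)$ with $\nu_1\ge\dots\ge\nu_n>0$, and we call the $\nu_j$ the *crossing frequencies* of $p$. Consider the conditions

$$\prod_{j=1}^n\omega_j=\prod_{j=1}^n\nu_j,\qquad \prod_{l\in L}\omega_l^2\le\prod_{i\in I}\nu_i\prod_{j\in J}\nu_j\quad\text{for all Horn triples }(I,J,L). \tag{1.2}$$

The Horn triples are recalled in Sect. 2. For $n=3$, given the product formula, the inequalities reduce to $\nu_1\ge\omega_1\ge\nu_2\ge\omega_3\ge\nu_3$. The main results are the following.

(a) If $(\mathscr P)$ is solvable, then it is solvable with $\operatorname{rank}C\le1$, and (1.2) holds.

(b) If (1.2) holds, then $(\mathscr P)$ becomes solvable after one row and column of $K$ are changed in a suitable basis. No change is needed when $p$ is even, so (1.2) characterizes the spectra of undamped gyroscopic systems.

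(c) If $p$ is stable and only the mass and stiffness of an undamped substructure are prescribed, then Horn's inequalities and an interlacing condition are necessary and sufficient.

(d) As $n\to\infty$, the correction in (b) becomes negligible. This gives an exact criterion for limiting eigenvalue distributions with compact support in the open left half-plane.

Some correction in (b) is unavoidable. Without it, the set of vectors $\log\omega$ compatible with a given $p$ need not be convex, so no system of linear inequalities can describe it in general.

Section 2 collects the tools. Section 3 reduces the damping to rank one, solves the undamped problem and gives the construction behind (b). The solvability theorems are proved in Sect. 4. Section 5 contains examples, and Sect. 6 concludes.

## 2 Technical results

Consider triples $(I,J,L)$ of $r$-element subsets of $\{1,\dots,n\}$, with elements $i_1<\dots<i_r$, $j_1<\dots<j_r$ and $l_1<\dots<l_r$. The set $T^n_r$ is defined recursively. It consists of the triples such that

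$$\sum_{f\in I'}i_f+\sum_{f\in J'}j_f\le\sum_{f\in L'}l_f+\frac{s(s+1)}2$$

holds for all $1\le s<r$ and $(I',J',L')\in T^r_s$, and holds with equality for $s=r$ and $I'=J'=L'=\{1,\dots,r\}$. The *Horn triples* are the elements of $T^n_r$ for $1\le r<n$.

Let $\mathscr C_n$ be the cone of pairs $(\alpha,\beta)$ of nonincreasing vectors in $\mathbb R^n$ with

$$\sum_j\alpha_j=\sum_j\beta_j,\qquad 2\sum_{l\in L}\beta_l\le\sum_{i\in I}\alpha_i+\sum_{j\in J}\alpha_j\quad\text{for all Horn triples}.$$

Thus (1.2) means that $(\log\nu,\log\omega)\in\mathscr C_n$.

Horn's conjecture [14] was proved by Klyachko [15] and Knutson and Tao [16]; see [17]. It says that $(\alpha,\beta)\in\mathscr C_n$ if and only if $2\beta=\operatorname{eig}(H_1+H_2)$ for some $H_1,H_2\in\mathscr H^n$ with $\operatorname{eig}(H_1)=\operatorname{eig}(H_2)=\alpha$. An equivalent condition [16] is the existence of a *hive* with boundary increments $(\alpha,\alpha,2\beta)$. A hive is a real function on the triangular grid of side $n$ such that, on every unit rhombus, the sum at the obtuse vertices is at least the sum at the acute vertices. Hence membership in $\mathscr C_n$ is a linear feasibility problem with $O(n^2)$ variables and constraints.

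The following real version is a standard application of the O'Shea–Sjamaar theorem [18]; see [19] for applications of the same kind.

**Lemma 2.1** $\mathscr C_n=\{(\operatorname{eig}(H),\operatorname{eig}(\operatorname{Re}H)):H\in\mathscr H^n\}$.

*Proof* For the group $U(n)$ with complex conjugation, [18, Theorem 3.1(i)] reads as follows. Let a compact connected Hamiltonian $U(n)$-manifold have moment map $\Phi$ with values in $\mathscr H^n$. Let $\tau$ be an antisymplectic involution that has a fixed point and satisfies $\Phi\circ\tau=\bar\Phi$ and $\tau(Um)=\bar U\tau(m)$. Then $\operatorname{eig}\circ\,\Phi$ has the same image on the fixed-point set as on the whole manifold.

Apply this to the product of two copies of the orbit $\{H:\operatorname{eig}(H)=\alpha\}$, with $\Phi(H_1,H_2)=H_1+H_2$ and $\tau(H_1,H_2)=(\bar H_2,\bar H_1)$. The fixed points are the pairs $(H,\bar H)$, at which $\Phi=2\operatorname{Re}H$. □

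Next we recall the Hermite–Biehler theorem [20, Chap. XV]. The admissible case follows from the stable case by removing the even factor of $p$ that contains its imaginary zeros.

**Lemma 2.2** *For an admissible $p$ there are $\nu_1\ge\dots\ge\nu_n>0$ and $w_j\ge0$ such that*

$$p_e(\lambda)=\prod_{j=1}^n(\lambda^2+\nu_j^2),\qquad\frac{p_o(\lambda)}{p_e(\lambda)}=\sum_{j=1}^n\frac{w_j\lambda}{\lambda^2+\nu_j^2}. \tag{2.1}$$

*If $p$ is stable, then $p_o(\lambda)=c\lambda\prod_{j=1}^{n-1}(\lambda^2+\sigma_j^2)$ with $c>0$ and $\nu_1>\sigma_1>\dots>\sigma_{n-1}>\nu_n$. In this case the phase $\theta(s):=\sum_{j=1}^{2n}\operatorname{Arg}(is-\lambda_j)$, where the $\lambda_j$ are the zeros of $p$, is strictly increasing, and*

$$\theta(\nu_j)=\left(n-j+\tfrac12\right)\pi,\qquad\theta(\sigma_j)=(n-j)\pi. \tag{2.2}$$

We also need the spectral factorization of real matrix polynomials [21].

**Lemma 2.3** *Let $B(z)$ be a real $n\times n$ matrix polynomial with $B(-z)^T=B(z)$ that is positive definite on the imaginary axis. Then $B(z)=W(-z)^TW(z)$ for a real $n\times n$ matrix polynomial $W$ that is nonsingular for $\operatorname{Re}z\ge0$.*

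The last tool is a first-order form of (1.1). Taking a Schur complement gives

$$\det\left(\lambda I_{2n}-\begin{bmatrix}0&R\\-R^T&-D\end{bmatrix}\right)=\det(\lambda^2I_n+\lambda D+R^TR). \tag{2.3}$$

We write $A(K,G)\in\mathscr K^{2n}$ for the block matrix in (2.3) with $R=K^{1/2}$ and $D=G$.

Let $A\in\mathscr K^{2n}$ be nonsingular, with eigenvalues $\pm i\nu_j$, $\nu_j>0$. Then $\mathbb R^{2n}$ is an orthogonal sum of invariant planes $E_j$ on which $A^2=-\nu_j^2$. If $b^{(j)}$ is the component of a vector $b$ in $E_j$, then

$$\frac{\det(\lambda I_{2n}-A+bb^T)}{\det(\lambda I_{2n}-A)}-1=b^T(\lambda I_{2n}-A)^{-1}b=\sum_{j=1}^n\frac{\|b^{(j)}\|^2\lambda}{\lambda^2+\nu_j^2}. \tag{2.4}$$

A subspace $V$ is *isotropic* if $u^TAv=0$ for all $u,v\in V$. This forces $\dim V\le n$. If $\dim V=n$, then $V$ is called *Lagrangian*, and $AV=V^\perp$. For example, $\mathbb R^n\times\{0\}$ is Lagrangian for $A(K,G)$.

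**Lemma 2.4** *Let the columns of $X$ be an orthonormal basis of a Lagrangian subspace $V$ for $A$, and let $b\perp V$. Put*

$$K:=X^TA^TAX,\quad Y:=-AXK^{-1/2},\quad G:=-Y^TAY,\quad g:=Y^Tb.$$

*Then $\det(\lambda^2I_n+\lambda(gg^T+G)+K)=\det(\lambda I_{2n}-A+bb^T)$. The natural frequencies of $(I_n,K)$ are the singular values of $A|_V$, and their product is $\prod_j\nu_j$.*

*Proof* The matrix $[X\ Y]$ is orthogonal. In this basis $A$ becomes $A(K,G)$ and $b$ becomes $(0,g)$, so (2.3) gives the identity. The statement on singular values is the definition of $K$. For the product, take $b=0$ and $\lambda=0$. □

## 3 A single-damper construction for the spectral IDGEP

### 3.1 Reduction to a single damper

We first show that gyroscopic forces allow any passive damping to be replaced by one damper, with $K$ and the spectrum unchanged. The method is to conjugate a companion matrix by a spectral factor of a Bezout matrix. It comes from Kummert [22] and Grinshpan, Kaliuzhnyi-Verbovetskyi, Vinnikov and Woerdeman [23], and Kummert's complex representations on the bidisk already have a rank-one defect. We need a real half-plane version that preserves $K$.

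**Theorem 3.1** *For $K\in\mathscr S^n$, $C\in\mathscr S^n_+$ and $G\in\mathscr K^n$, there exist $g\in\mathbb R^n$ and $G'\in\mathscr K^n$ such that*

$$\det(xI_n+zK+C+G)=\det(xI_n+zK+gg^T+G')\quad\text{for all }x,z\in\mathbb C. \tag{3.1}$$

*Proof* Put $D:=C+G$, and let $f(x,z)$ be the left-hand side of (3.1). Assume first that $C\in\mathscr S^n_{++}$. Let $F(z)$ be the companion matrix of $f(\cdot,z)$. In Appendix 1 we construct a matrix polynomial $B$ that satisfies the hypotheses of Lemma 2.3 and

$$F(-z)^TB(z)+B(z)F(z)=-B(z)e_ne_n^TB(z), \tag{3.2}$$

where $e_n$ is the last coordinate vector.

Write $B(z)=W(-z)^TW(z)$ as in Lemma 2.3, and set $T:=WFW^{-1}$ and $c(z):=W(z)e_n$. Then $\det(xI_n-T(z))=f(x,z)$, and (3.2) becomes

$$T(-z)^T+T(z)=-c(z)c(-z)^T. \tag{3.3}$$

The real rational matrix $T$ has no pole with $\operatorname{Re}z\ge0$. By (3.3), it has none with $\operatorname{Re}z\le0$ either. Hence $T$ is a polynomial.

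Let $z$ be imaginary. Since $\operatorname{Tr}T(z)=-\operatorname{Tr}(zK+D)$, the trace of (3.3) gives $\|c(z)\|^2=2\operatorname{Tr}D$. The polynomial $c$ is therefore constant, say $c=\sqrt2\,g$ with $g\in\mathbb R^n$. The real polynomial $S(z):=-T(z)-gg^T$ satisfies $S(-z)^T=-S(z)$, so it is skew-Hermitian on the imaginary axis. On that axis,

$$\|S(z)\|_F^2=\|g\|^4-\operatorname{Re}\operatorname{Tr}\big(T(z)^2\big)=\|g\|^4-\operatorname{Re}\operatorname{Tr}\big((zK+D)^2\big). \tag{3.4}$$

Thus $S$ has degree at most one, and $S(z)=G'+zK'$ with $G'\in\mathscr K^n$ and $K'\in\mathscr S^n$. We obtain $f(x,z)=\det(xI_n+zK'+gg^T+G')$. The terms of total degree $n$ show that $K'$ and $K$ have the same eigenvalues. After an orthogonal similarity, $K'=K$.

For a singular $C$, apply this to $C+\varepsilon I_n$. The resulting $g$ and $G'$ remain bounded as $\varepsilon\searrow0$, by $\|g\|^2=\operatorname{Tr}D$ and by (3.4) at $z=0$. Any limit point satisfies (3.1). □

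### 3.2 The undamped problem

Let $\mathscr E$ be the set of pairs $(\log\nu,\log\omega)$ that arise from pencils $\lambda^2I_n+\lambda G+K$ with $K\in\mathscr S^n_{++}$ and $G\in\mathscr K^n$, where $\pm i\nu_j$ are the eigenvalues and $\nu_1\ge\dots\ge\nu_n>0$. We prove that $\mathscr E=\mathscr C_n$ by deforming this problem into the additive one of Lemma 2.1. Multiplicative and additive Horn problems have been matched before, for singular values of products [24, 25]. The observation that critical points of such eigenvalue maps are reducible goes back to Horn [14].

Identify $\mathbb R^{2n}$ with $\mathbb C^n$ so that a skew-symmetric matrix $A$ with eigenvalues $\pm i\nu_j$ becomes $i\Delta$, where $\Delta:=\operatorname{diag}(\nu)$. A real $n$-dimensional subspace $V$ is Lagrangian if and only if $u^*\Delta v$ is real for all $u,v\in V$. This means that $V=\Delta^{-1/2}U\mathbb R^n$ for a unitary $U$. With $H:=U^*(\log\Delta)U$ and $v=\Delta^{-1/2}Ux$, $x\in\mathbb R^n$, we have

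$$\|v\|^2=x^T(\operatorname{Re}e^{-H})x,\qquad\|Av\|^2=x^T(\operatorname{Re}e^{H})x.$$

By Lemma 2.4, $\mathscr E$ is therefore the set of pairs $(\operatorname{eig}(H),\operatorname{eig}(\Sigma(H)))$ with $H\in\mathscr H^n$, where

$$\Sigma(H):=\tfrac12\log\left[(\operatorname{Re}e^{-H})^{-1/2}(\operatorname{Re}e^{H})(\operatorname{Re}e^{-H})^{-1/2}\right].$$

The map $\Sigma$ is real analytic, and $\Sigma(H)=\operatorname{Re}H+O(\|H\|^2)$. Hence $\Sigma_t(H):=\Sigma(tH)/t$ extends smoothly to $t=0$ with $\Sigma_0(H)=\operatorname{Re}H$. Define

$$\Psi_t(H):=(\operatorname{eig}(H),\operatorname{eig}(\Sigma_t(H))).$$

Then

$$\Psi_0(\mathscr H^n)=\mathscr C_n,\qquad\Psi_t(\mathscr H^n)=t^{-1}\mathscr E\quad(t>0). \tag{3.5}$$

The product formula in Lemma 2.4 gives $\operatorname{Tr}\Sigma(H)=\operatorname{Tr}H$. So every $\Psi_t$ takes values in the hyperplane $\mathscr L:=\{(\alpha,\beta):\sum\alpha_j=\sum\beta_j\}$.

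We call $(\alpha,\beta)\in\mathscr L$ *generic* if $\alpha$ and $\beta$ are strictly decreasing and

$$\sum_{i\in I}\alpha_i\ne\sum_{l\in L}\beta_l\quad\text{whenever }0<|I|=|L|<n. \tag{3.6}$$

Positive multiples of a generic point are generic.

**Lemma 3.2**

(i) *If $\Psi_0(H)$ is generic, then $\Psi_0:\mathscr H^n\to\mathscr L$ is a submersion at $H$.*

(ii) *The cone $\mathscr C_n$ contains a generic point.*

(iii) *Every generic point of $\mathscr E$ is an interior point of $\mathscr E$ relative to $\mathscr L$.*

*Proof* (i) After a real orthogonal similarity, $H=\operatorname{diag}(\beta)+iG$ with $G\in\mathscr K^n$. Since $\beta$ can be varied freely, it suffices to show that the map $G\mapsto\alpha=\operatorname{eig}(H)$ has rank $n-1$.

Otherwise there is a nonconstant vector $c$ with $\sum c_j\,d\alpha_j=0$ for all $dG$. Let $P_j$ be the spectral projectors of $H$, and put $P:=\sum c_jP_j$. Then $\operatorname{Tr}(P\,dG)=0$ for all $dG\in\mathscr K^n$, so $P$ is real. A spectral projector $\Pi=\sum_{i\in I}P_i$ of $P$ is then real, with $0<|I|<n$. It commutes with $H$ and $\bar H$, and hence with $\operatorname{diag}(\beta)$ and $G$. Thus $\Pi$ is a coordinate projector, and $\operatorname{Tr}(\Pi H)=\operatorname{Tr}(\Pi\operatorname{diag}(\beta))$ contradicts (3.6).

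(ii) Take a strictly decreasing $\beta$ and a small $G$ whose off-diagonal entries are all nonzero. Then $H=\operatorname{diag}(\beta)+iG$ has simple eigenvalues, and no proper nonzero coordinate projector commutes with $G$. By the argument in (i), $\Psi_0$ is a submersion at $H$. So $\mathscr C_n$ contains a nonempty open subset of $\mathscr L$, which cannot be covered by finitely many proper hyperplanes.

(iii) Let the point be realized by $A=A(K,G)$ with $K=\operatorname{diag}(e^{2\beta_j})$, and put $V:=\mathbb R^n\times\{0\}$. Again it suffices to show that $G\mapsto\alpha=\log\nu$ has rank $n-1$. Let $P_j$ be the orthogonal projector onto $E_j$. First-order perturbation of the simple eigenvalues $\pm i\nu_j$ gives

$$2\,d\alpha_j=\operatorname{Tr}(P_jA^{-1}\,dA).$$

Suppose that $\sum c_j\,d\alpha_j=0$ for all $dG$, with $c$ nonconstant, and put $P:=\sum c_jP_j$. Then the lower right block of the skew-symmetric matrix $PA^{-1}$ vanishes. Since $A^{-1}V^\perp=V$, this says that $PV\subseteq V$.

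Consequently $V=\Pi V\oplus(I_{2n}-\Pi)V$ for a spectral projector $\Pi=\sum_{i\in I}P_i$ of $P$, with $0<|I|<n$. Each summand is isotropic in the corresponding invariant subspace of $A$, so it has at most half the dimension of that subspace. As $\dim V=n$, both summands are Lagrangian there. They are orthogonal, and so are their images under $A$. Hence the singular values of $A|_{\Pi V}$ are $|I|$ of the numbers $e^{\beta_l}$. By Lemma 2.4 their product is $\prod_{i\in I}\nu_i$, contrary to (3.6). □

**Theorem 3.3** *We have $\mathscr E=\mathscr C_n$. That is, for $M,K\in\mathscr S^n_{++}$ and $\nu_1\ge\dots\ge\nu_n>0$, there exists $G\in\mathscr K^n$ such that $\lambda^2M+\lambda G+K$ has the eigenvalues $\pm i\nu_j$ if and only if (1.2) holds.*

*Proof* Fix a generic $\xi\in\mathscr L$, and let

$$\mathscr T:=\{t\in[0,1]:\xi\in\Psi_t(\mathscr H^n)\}.$$

This set is closed, because the Hermitian matrices with a given spectrum form a compact set. It is relatively open at each of its points $t>0$, by (3.5) and Lemma 3.2(iii) applied to $t\xi$. If $\xi=\Psi_0(H)$, then all the eigenvalues involved are simple, so $\Psi$ is smooth near $(0,H)$. Lemma 3.2(i) and the implicit function theorem then show that $\mathscr T$ contains all small $t$.

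Thus $\mathscr T$ is empty or equal to $[0,1]$. It follows that $\mathscr C_n$ and $\mathscr E$ have the same generic points. By Lemma 3.2(ii), they have at least one.

It remains to show that each set is the closure of its generic points. Both sets are closed, since $\Psi_0$ and $\Psi_1$ are continuous and proper. The polynomial

$$\prod_{i\ne j}(\alpha_i-\alpha_j)(\beta_i-\beta_j)\prod_{0<|I|=|L|<n}\Big(\sum_{i\in I}\alpha_i-\sum_{l\in L}\beta_l\Big)$$

is symmetric in $\alpha$ and in $\beta$ separately. For $t\in\{0,1\}$, its composition with $\Psi_t$ is therefore real analytic on $\mathscr H^n$. This composition is not identically zero, so $\Psi_t(H)$ is generic for a dense set of matrices $H$. □

### 3.3 Inserting the damper

Suppose that (1.2) holds. Theorem 3.3 realizes $p_e$ by a matrix $A=A(K,G_0)$, and (2.4) provides a vector $b$ such that $A-bb^T$ has characteristic polynomial $p$. To apply Lemma 2.4 we need a Lagrangian subspace orthogonal to $b$. Algorithm 1 obtains one from $\mathbb R^n\times\{0\}$ by exchanging a single direction.

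---

**Algorithm 1** Single-Damper Construction (for $M=I_n$)

1: Choose $G_0\in\mathscr K^n$ with $\det(\lambda^2I_n+\lambda G_0+K)=p_e(\lambda)$, and set $A:=A(K,G_0)$.

2: Choose $b=(b_1,b_2)\in\mathbb R^n\times\mathbb R^n$ with $\|b^{(j)}\|^2=w_j$, where the $w_j$ are given by (2.1).

3: If $b_1=0$, set $X:=[I_n\ \ 0]^T$ and go to Step 6.

4: Set $e:=b_1/\|b_1\|$ and $u=(u_1,u_2):=A^{-1}b$. Let $\hat u$ be the unit vector in the direction of $(ee^Tu_1,u_2)$.

5: Set $X:=[\,I_n-ee^T\ \ \ 0\,]^T+\hat ue^T$.

6: Set $\hat K:=X^TA^TAX$, $Y:=-AX\hat K^{-1/2}$, $G:=-Y^TAY$ and $C:=Y^Tbb^TY$.

7: **return** $(\hat K,C,G)$.

---

**Lemma 3.4** *Let $p$ be admissible and let (1.2) hold. The output of Algorithm 1 defines a passive pencil $\lambda^2I_n+\lambda(C+G)+\hat K$ with characteristic polynomial $p$ and $\operatorname{rank}C\le1$. The quadratic forms of $\hat K$ and $K$ agree on a hyperplane, and the eigenvalues of both matrices lie in $[\nu_n^2,\nu_1^2]$.*

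*Proof* We claim that the columns of $X$ are an orthonormal basis of a Lagrangian subspace orthogonal to $b$. This is clear if $b_1=0$.

Otherwise $u_2=K^{-1/2}b_1\ne0$, so $u$ does not lie in $V':=e^\perp\times\{0\}$. The vector $\hat u$ is the normalized component of $u$ orthogonal to $V'$. Hence $X$ has orthonormal columns, and its range is $\hat V:=V'+\mathbb Ru$. The space $V'$ is isotropic, and for $v\in V'$ we have

$$v^TAu=v^Tb=0,\qquad u^Tb=u^TAu=0.$$

Thus $\hat V$ is Lagrangian and orthogonal to $b$, as claimed.

Lemma 2.4, (2.4) and (2.1) now show that the characteristic polynomial is $p_e(1+p_o/p_e)=p$. If $b_1=0$, then $\hat K=K$. Otherwise $Xx=(x,0)$ for $x\perp e$, so $x^T\hat Kx=x^TKx$ for these $x$. Finally, $K$ and $\hat K$ are compressions of $A^TA$, whose eigenvalues are the $\nu_j^2$. □

## 4 Solvability results

We can now prove the main theorem.

**Theorem 4.1** *Let $M,K\in\mathscr S^n_{++}$ have natural frequencies $\omega$, and let $p$ be admissible with crossing frequencies $\nu$.*

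(i) *If $(\mathscr P)$ is solvable, then it has a solution with $\operatorname{rank}C\le1$, and (1.2) holds.*

(ii) *If (1.2) holds, then there are $y,z\in\mathbb R^n$ such that $\hat K:=K+yz^T+zy^T$ is positive definite and $(\mathscr P)$ is solvable for $(M,\hat K,p)$ with $\operatorname{rank}C\le1$. With $\omega_0:=\nu_1$ and $\omega_{n+1}:=\nu_n$, the natural frequencies $\hat\omega$ of $(M,\hat K)$ satisfy*

$$\omega_{j+1}\le\hat\omega_j\le\omega_{j-1}\quad(1\le j\le n),\qquad\sum_{j=1}^n\left|\log\frac{\hat\omega_j}{\omega_j}\right|\le\log\frac{\nu_1}{\nu_n}. \tag{4.1}$$

*If $p$ is even, one can take $\hat K=K$ and $C=0$.*

*Proof* (i) Put $x=\lambda$ and $z=1/\lambda$ in (3.1), and multiply by $\lambda^n$. This shows that $(gg^T,G')$ solves $(\mathscr P)$. With $Q_0(\lambda):=\lambda^2I_n+\lambda G'+K$, we have

$$p(\lambda)=\det Q_0(\lambda)+\lambda\,g^T\operatorname{adj}(Q_0(\lambda))\,g.$$

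Since $Q_0(-\lambda)=Q_0(\lambda)^T$, both $\det Q_0$ and $g^T\operatorname{adj}(Q_0)g$ are even. Hence $p_e=\det Q_0$, and Theorem 3.3 yields (1.2).

(ii) Apply Lemma 3.4. A symmetric matrix whose quadratic form vanishes on a hyperplane $z^\perp$ has the form $yz^T+zy^T$.

Let $\omega'_1\ge\dots\ge\omega'_{n-1}$ be the square roots of the eigenvalues of the common compression of $K$ and $\hat K$ to this hyperplane. Put $\omega_0':=\nu_1$ and $\omega_n':=\nu_n$. By Cauchy's interlacing theorem and Lemma 3.4, both $\omega_j$ and $\hat\omega_j$ lie in $[\omega_j',\omega'_{j-1}]$. This gives the first part of (4.1). The second part follows by adding the logarithmic lengths of these intervals.

If $p$ is even, then $b=0$ in Algorithm 1. □

*Remark 4.2* Suppose that the zeros of $p$ satisfy $r\le|\lambda_j|\le R$. The coefficients of $p$ give $\sum\nu_j^2\le\binom{2n}2R^2$ and $\sum\nu_j^{-2}\le\binom{2n}2r^{-2}$. Hence $\nu_1/\nu_n\le2n^2R/r$. The average of the $n$ terms in (4.1) is thus at most $n^{-1}\log(2n^2R/r)$.

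Theorem 4.1 also applies to the counterpart of the nearest-model problem in [6, 7] in which only eigenvalues are prescribed. Fix $M,K_0\in\mathscr S^n_{++}$ with natural frequencies $\omega^0$, an admissible $p$, and $1\le q\le\infty$. Define

$$\delta_*:=\inf\left\{\tfrac12\big\|\log\operatorname{eig}(K_0^{-1/2}KK_0^{-1/2})\big\|_q:\ K\in\mathscr S^n_{++},\ (\mathscr P)\text{ is solvable for }(M,K,p)\right\},$$

$$\delta:=\min\left\{\|\beta-\log\omega^0\|_q:\ (\log\nu,\beta)\in\mathscr C_n\right\}.$$

The first problem is nonconvex in general. In terms of hives, the second is a convex program with $O(n^2)$ variables and linear constraints.

**Corollary 4.3** *We have $\delta\le\delta_*\le\delta+\log(\nu_1/\nu_n)$.*

*Proof* Both values are invariant under congruence, so let $M=I_n$. By the Gel'fand–Naimark–Lidskii theorem [26, Sect. III.4], the vector $\log\operatorname{eig}(K)-\log\operatorname{eig}(K_0)$ is majorized by $\log\operatorname{eig}(K_0^{-1/2}KK_0^{-1/2})$. Together with Theorem 4.1(i), this gives the lower bound.

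For the upper bound, apply Theorem 4.1(ii) with $\log\omega$ equal to a minimizer $\beta$. Take $K$ with the eigenvectors of $K_0$ and the eigenvalues $\hat\omega_j^2$, in the same order. This $K$ is feasible by Remark 1.1, and its objective value is $\|\log\hat\omega-\log\omega^0\|_q$. Now use (4.1) and $\|\cdot\|_q\le\|\cdot\|_1$. □

We turn to a situation in which there is an exact criterion. A substructure, such as a shaft, is undamped and has known mass and stiffness. The other entries of $M$ and $K$, the damping of the remaining coordinates and the whole matrix $G$ are free.

**Theorem 4.4** *Let $1\le k<n$, and let $M_0,K_0\in\mathscr S^k_{++}$ have natural frequencies $\omega\in\mathbb R^k$. Let $p$ be stable of degree $2n$, with $\sigma$ as in Lemma 2.2. The following are equivalent.*

(i) *There is a passive pencil with characteristic polynomial $p$ such that the leading $k\times k$ blocks of $M$, $K$ and $C$ are $M_0$, $K_0$ and $0$.*

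(ii) *There is $\mu\in\mathbb R^k$ such that*

$$\sigma_j\ge\mu_j\ge\sigma_{j+n-k-1}\quad(1\le j\le k),\qquad(\log\mu,\log\omega)\in\mathscr C_k. \tag{4.2}$$

*Proof* Assume (i), and put $m:=n-k$. The leading block of $Q$ is undamped, with eigenvalues $\pm i\mu_j$, where $\mu_1\ge\dots\ge\mu_k>0$. Theorem 3.3 gives the second condition in (4.2).

For $\operatorname{Re}\lambda>0$, the matrix $Q(\lambda)/\lambda$ has a positive definite Hermitian part. So does the $m\times m$ Schur complement $Z(\lambda)$ of its leading block. Moreover, $\det Z(\lambda)$ is a positive constant times $p(\lambda)\lambda^{-m}\prod_j(\lambda^2+\mu_j^2)^{-1}$. The sum of the principal arguments of the eigenvalues of $Z(\lambda)$ therefore equals

$$\sum_{j=1}^{2n}\operatorname{Arg}(\lambda-\lambda_j)-m\operatorname{Arg}\lambda-\sum_{j=1}^k\big[\operatorname{Arg}(\lambda-i\mu_j)+\operatorname{Arg}(\lambda+i\mu_j)\big].$$

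Indeed, both expressions are continuous arguments of $\det Z$ on the right half-plane, and both vanish for real $\lambda>0$. Their common value lies between $-m\pi/2$ and $m\pi/2$.

Let $\lambda\to is$, where $s>0$ differs from all $\mu_j$. With $N(s):=\#\{j:\mu_j<s\}$, we obtain

$$\pi N(s)\le\theta(s)\le\pi(N(s)+m).$$

Letting $s\searrow\mu_j$ and $s\nearrow\mu_j$ gives $(k-j+1)\pi\le\theta(\mu_j)\le(n-j)\pi$. By (2.2), this is the first condition in (4.2).

Conversely, assume (ii). After a congruence, $M_0=I_k$. Theorem 3.3 provides an undamped pencil with stiffness $K_0$ and eigenvalues $\pm i\mu_j$. We enlarge it by one coordinate at a time.

Let $A=A(K,G)$ have order $2l$ and eigenvalues $\pm i\mu_j$. Let $\mu'\in\mathbb R^{l+1}$ be positive, with $\mu_j'\ge\mu_j\ge\mu_{j+1}'$. By interlacing,

$$\frac{\prod_{j=1}^{l+1}(s+\mu_j'^2)}{s\prod_{j=1}^l(s+\mu_j^2)}=1+\frac{\eta^2}s+\sum_{j=1}^l\frac{\gamma_j}{s+\mu_j^2}$$

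for some $\eta>0$ and $\gamma_j\ge0$. Choose $b=(b_1,b_2)$ with $\|b^{(j)}\|^2=\gamma_j$. For $c\ge0$, set

$$R:=\begin{bmatrix}K^{1/2}&b_1\\0&\eta\end{bmatrix},\qquad D:=\begin{bmatrix}G&-b_2\\b_2^T&c\end{bmatrix}.$$

The pencil $\lambda^2I_{l+1}+\lambda D+R^TR$ is passive. Its stiffness has leading block $K$, and only its last coordinate is damped. By (2.3), a Schur complement and (2.4), its determinant is

$$\det(\lambda I_{2l}-A)\big[\lambda^2+c\lambda+\eta^2+\lambda b^T(\lambda I_{2l}-A)^{-1}b\big]=\prod_{j=1}^{l+1}(\lambda^2+\mu_j'^2)+c\lambda\prod_{j=1}^l(\lambda^2+\mu_j^2). \tag{4.3}$$

We now proceed as in the Fan–Pall imbedding theorem [27]. Suppose that $d:=n-1-l\ge1$ and $\sigma_j\ge\mu_j\ge\sigma_{j+d}$ for all $j\le l$. Take $c=0$ and $\mu_j':=\max\{\mu_j,\sigma_{j+d-1}\}$ for $j\le l+1$, where $\mu_{l+1}:=0$. Then $\mu'$ interlaces $\mu$ and satisfies the same inequalities with $d-1$ in place of $d$.

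When $d=0$, we have reached $\mu=\sigma$. In the last step take $\mu'=\nu$, and let $c$ be the constant in Lemma 2.2. Then (4.3) equals $p_e+p_o=p$. □

Finally, we consider large systems with unrestricted passive damping. Let $\rho$ be a probability measure that is invariant under conjugation and has compact support in the open left half-plane. Define

$$\phi_\rho(s):=\frac1\pi\int\!\!\int_{-s}^s\frac{|\operatorname{Re}\lambda|}{|iu-\lambda|^2}\,du\,d\rho(\lambda),\qquad\alpha_\rho(t):=\log\phi_\rho^{-1}(1-t)\quad(0<t<1).$$

The function $\phi_\rho$ increases strictly from $0$ to $1$ on $[0,\infty)$. It is the distribution function of the frequency after $\rho$ has been swept onto the imaginary axis by the Poisson kernel.

We identify a vector in $\mathbb R^n$ with the step function that takes its entries on $n$ equal subintervals of $(0,1)$. For $f\in L^1(0,1)$, let $[f]_k\in\mathbb R^k$ be the vector of averages of $f$ over $k$ equal subintervals. Condition (ii) below is a continuous form of Horn's inequalities, of the kind studied in [28].

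**Theorem 4.5** *Let $\rho$ be as above, and let $\beta\in L^1(0,1)$ be nonincreasing. The following are equivalent.*

(i) *There are passive pencils of orders $n=1,2,\dots$, with eigenvalues in a fixed compact subset of the open left half-plane, such that the normalized eigenvalue counting measures converge weakly to $\rho$ and the vectors $\log\omega$ converge to $\beta$ in $L^1(0,1)$.*

(ii) *$([\alpha_\rho]_k,[\beta]_k)\in\mathscr C_k$ for every $k\ge1$.*

*Proof* If the zeros of stable polynomials $p_n$ converge to $\rho$ in the sense of (i), then their logarithmic crossing frequencies $\alpha^n$ converge to $\alpha_\rho$ in $L^1(0,1)$ (see Appendix 2).

Assume (i), and let $\beta^n$ be the vector $\log\omega$ of the $n$-th pencil. Theorem 4.1(i) gives $(\alpha^n,\beta^n)\in\mathscr C_n$. Replacing $H$ by $H\otimes I_k$ in Lemma 2.1 shows that the same step functions define a point of $\mathscr C_{nk}$. Take a hive for this point, restrict it to the subgrid of mesh $n$ and divide it by $n$. The result is a hive of side $k$, since the inequality for a large rhombus is the sum of the inequalities for the $n^2$ parallel unit rhombi that tile it. Hence $([\alpha^n]_k,[\beta^n]_k)\in\mathscr C_k$. Letting $n\to\infty$ gives (ii).

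Assume (ii). Choose $p_n$ with $n$ conjugate pairs of zeros in the support of $\rho$, so that the normalized counting measures converge to $\rho$. By Lemma 2.1 there are unitary matrices $U_n$ with

$$[\beta]_n=\operatorname{eig}\big(\operatorname{Re}(U_n\operatorname{diag}([\alpha_\rho]_n)U_n^*)\big).$$

Define $\beta^n$ by the same formula with $\alpha^n$ in place of $[\alpha_\rho]_n$. Then $(\alpha^n,\beta^n)\in\mathscr C_n$. The map $\operatorname{Re}$ does not increase the trace norm, so Lidskii's theorem [26, Sect. III.4] gives

$$\|\beta^n-[\beta]_n\|_{L^1}\le\|\alpha^n-[\alpha_\rho]_n\|_{L^1}\to0.$$

Thus $\beta^n\to\beta$ in $L^1$. Theorem 4.1(ii) provides passive pencils with characteristic polynomials $p_n$ and

$$\|\log\hat\omega-\beta^n\|_{L^1}\le\frac{\alpha^n_1-\alpha^n_n}n\le\int_0^{1/n}|\alpha^n|\,dt+\int_{1-1/n}^1|\alpha^n|\,dt.$$

The right-hand side tends to zero because $\alpha^n$ converges in $L^1$. This proves (i). □

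## 5 Examples

### 5.1 Critical damping

*Example 5.1* Let $p(\lambda)=(\lambda+r)^{2n}$ with $r>0$. Then $\theta(s)=2n\arctan(s/r)$, and (2.2) gives

$$\nu_j=r\cot\frac{(2j-1)\pi}{4n}.$$

If $(\mathscr P)$ is solvable, then $r$ is the geometric mean of the $\omega_j$. The Horn triples $(\{j\},\{j\},\{2j-1\})$ and the bound $\omega_n\ge\nu_n$ yield

$$\omega_{2j-1}\le r\cot\frac{(2j-1)\pi}{4n}\quad(2j-1\le n),\qquad\frac{\omega_1}{\omega_n}\le\cot^2\frac\pi{4n}.$$

The bound on the ratio is attained by $K=\operatorname{diag}(\nu_j^2)$, $G=0$ and $C=gg^T$ with $g_j=\sqrt{w_j}$. For $n=2$ it equals $3+\sqrt8$, the threshold found in [11] without gyroscopic forces.

If $k$ natural frequencies exceed $\nu_1$, then every stiffness correction that makes $p$ attainable has rank at least $k$. So corrections of bounded rank cannot in general compensate for a failure of (1.2).

### 5.2 The need for a correction

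*Example 5.2* Let $M=K=I_2$. The polynomial $(\lambda+1)^4$ is attained by $C=2I_2$ and $G=0$. In accordance with Theorem 3.1, it is also attained by

$$C=\begin{bmatrix}4&0\\0&0\end{bmatrix},\qquad G=\begin{bmatrix}0&2\\-2&0\end{bmatrix}.$$

The stable polynomial $p(\lambda)=\lambda^4+3\lambda^3+6\lambda^2+4\lambda+1$ has the same even part, so it satisfies (1.2). However, $M=K$ implies $\lambda^2Q(1/\lambda)=Q(\lambda)$, so every attainable polynomial is palindromic. Hence $p$ is not attainable. A symmetric correction of rank one would change $\det K$, which must equal $p(0)$. The rank two in Theorem 4.1(ii) is therefore optimal.

*Example 5.3* Let $p(\lambda)=(\lambda^2+16)(\lambda^2+\lambda+4)(\lambda^2+\frac1{16})$. A diagonal pencil attains $p$ with $\omega=(4,2,\frac14)$. It is also attained with $\omega=(2,1,1)$, by coupling the two unit frequencies through a gyroscopic entry $15/4$.

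We claim that every solution has $2$ among its natural frequencies. By Theorem 4.1(i) and its proof, we may assume that $C=gg^T$ and that $A=A(K,G)$ has characteristic polynomial $p_e$. Put $b=(0,g)$. Since $p_o/p_e=\lambda/(\lambda^2+4)$, formula (2.4) shows that $b\ne0$ and $A^2b=-4b$. The vector $A^{-1}b$ lies in $\mathbb R^n\times\{0\}$ and is an eigenvector of $A^TA$ for the eigenvalue $4$. Hence $4$ is an eigenvalue of the compression $K$, as claimed.

The entrywise geometric mean $(2\sqrt2,\sqrt2,\frac12)$ of the two frequency vectors is therefore excluded. The set of vectors $\log\omega$ for which this $p$ is attainable is not convex.

## 6 Concluding remarks

For positive definite mass and stiffness matrices, Horn's inequalities on the crossing frequencies decide which spectra can be produced by passive damping and gyroscopic forces, up to a stiffness correction of rank two. One damper is always enough. The criteria are exact for undamped systems, for stable spectra with a prescribed undamped substructure, and for the limiting distributions of Theorem 4.5.

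Two questions are not settled here. We give no explicit test for $(\mathscr P)$ with an uncorrected $K$ and a general damped spectrum; by Example 5.3, such a test cannot be linear in $\log\omega$. Also, Step 1 of Algorithm 1 rests on the existence proof of Theorem 3.3, and we give no complexity bound for it.

## 7 Appendix 1

We construct the matrix $B$ used in Theorem 3.1, where $C$ is positive definite. Put $v(x):=(1,x,\dots,x^{n-1})^T$ and $\tilde f(x,z):=(-1)^nf(-x,-z)$. The companion matrix is defined by

$$F(z)v(x)=xv(x)-f(x,z)e_n.$$

Abbreviate $f_1=f(x,z)$, $\tilde f_1=\tilde f(x,z)$, $f_2=f(y,-z)$ and $\tilde f_2=\tilde f(y,-z)$. The polynomial $f_1f_2-\tilde f_1\tilde f_2$ vanishes for $y=-x$. Hence there is a real matrix polynomial $B$ with

$$(x+y)\,v(y)^TB(z)v(x)=f_1f_2-\tilde f_1\tilde f_2.$$

Exchanging $(x,z)$ and $(y,-z)$ gives $B(-z)^T=B(z)$. Both $f$ and $\tilde f$ are monic in their first variable, so the coefficients of $y^n$ and $x^n$ give

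$$e_n^TB(z)v(x)=f_1-\tilde f_1,\qquad v(y)^TB(z)e_n=f_2-\tilde f_2.$$

It follows that

$$\begin{aligned}v(y)^T\big[F(-z)^TB(z)+B(z)F(z)\big]v(x)&=f_1f_2-\tilde f_1\tilde f_2-f_2(f_1-\tilde f_1)-f_1(f_2-\tilde f_2)\\&=-(f_2-\tilde f_2)(f_1-\tilde f_1),\end{aligned}$$

which is (3.2).

Let $z$ be imaginary. The matrices $\pm zK+D$ have the positive definite Hermitian part $C$. So the zeros of $f(\cdot,z)$ lie in the open left half-plane, and those of $\tilde f(\cdot,z)$ lie in the open right half-plane. With $h:=B(z)e_n$, equation (3.2) is the Lyapunov equation $F^*B+BF=-hh^*$. Therefore

$$B(z)=\int_0^\infty e^{tF(z)^*}hh^*e^{tF(z)}\,dt.$$

This matrix is positive semi-definite, and its kernel is invariant under $F(z)$. If the kernel were nonzero, it would contain an eigenvector $v(x)$ of $F(z)$, with $f(x,z)=0$. Then $\tilde f(x,z)=-e_n^TB(z)v(x)=0$, which is impossible. Hence $B(z)$ is positive definite.

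## 8 Appendix 2

Let $\rho_n$ be the normalized counting measure of the zeros of $p_n$. Assume that the $\rho_n$ are supported in a fixed compact subset of the open left half-plane and converge weakly to $\rho$.

The phase $\theta$ of $p_n$ is odd, and $\theta'(u)=\sum_j|\operatorname{Re}\lambda_j|/|iu-\lambda_j|^2$. Hence $\phi_{\rho_n}=\theta/(n\pi)$, and (2.2) gives

$$\phi_{\rho_n}(\nu_j)=1-\frac{2j-1}{2n}.$$

Weak convergence implies that $\phi_{\rho_n}\to\phi_\rho$ pointwise. These functions are continuous and strictly increasing, so their inverses converge locally uniformly on $(0,1)$. Thus $\alpha^n\to\alpha_\rho$ pointwise.

By the assumption on the supports, there is a constant $\kappa$, independent of $n$, such that $\phi_{\rho_n}(s)\le\kappa s$ and $1-\phi_{\rho_n}(s)\le\kappa/s$ for all $s>0$. For $(j-1)/n<t\le j/n$, this gives

$$\frac{1-t}{2\kappa}\le\nu_j\le\frac{2\kappa}t.$$

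The functions $|\alpha^n|$ therefore have a common integrable bound. By dominated convergence, $\alpha^n\to\alpha_\rho$ in $L^1(0,1)$.
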